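# Monotone Adjoint States and Global Solution of Control-Constrained Obstacle Problems with High Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking-type control of the obstacle problem for the Laplacian in dimension $n\le 3$, with a bounded load and box constraints on the control. The target is assumed to lie above a threshold that does not depend on the control cost. We also assume either that the control acts away from the boundary and cannot remove all contact, or that the largest state has zero normal derivative. We prove that the adjoint state is then a nondecreasing function of the control on the control region, with no hypothesis on the free boundary. This fails for $n\ge 4$. It follows, for every control cost, that the optimal controls form a lattice, that they are characterized by a saddle-point property, and that a certified global $\varepsilon$-solution can be found with $O(\varepsilon^{-3})$ exact state and adjoint solves. The class contains problems with arbitrarily many non-global local solutions.

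**Key Words:** Optimal control, obstacle problem, saddle points, submodularity, global optimization.

## 1 Introduction

This paper concerns the global solution of optimal control problems for the obstacle problem with pointwise control bounds. These problems are nonsmooth and nonconvex. Their first-order theory goes back to Mignot (Ref.1) and to Mignot and Puel (Ref.2).

Bergounioux (Ref.3) relaxes the complementarity condition to $(y,\xi)\le\alpha$ and looks for a saddle point of the associated Lagrangian. She obtains one, with a convergent algorithm, when the relaxed constraint is inactive. In the active case she obtains a saddle point only for a linearized Lagrangian, and convergence is left open. Later methods, such as that of Hintermüller and Kopacka (Ref.4), yield stationary points.

The published results on global optimality that we know of rest on convexity. The reduced cost is convex when the target lies below the obstacle (Ref.1), and subharmonic obstacles lead to uniquely solvable problems (Christof and Wachsmuth, Ref.5). A stationary point is also globally optimal when its multipliers obey suitable one-sided bounds (Ref.5, and Ahmad Ali, Deckelnick and Hinze, Ref.6).

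We treat the situation opposite to Mignot's, in which the target lies well above the states. The control-to-state map of the obstacle problem is supermodular. The corresponding fact for semilinear equations was used by Buchheim, Kuhlmann and Meyer (Ref.7) to generate cutting planes. It makes the linear part of the tracking functional submodular, but the quadratic part has the opposite sign. Our main result, Theorem 2.1, says that under either hypothesis $(\mathcal H_1)$ or $(\mathcal H_2)$ below the motion of the free boundary outweighs the quadratic part. This holds uniformly over all admissible controls, however irregular their contact sets are. The control cost plays no role and may be arbitrarily small.

Section 2 states this theorem, and Section 3 derives it from an inequality for Schrödinger operators with arbitrary positive potentials. Section 4 gives the lattice structure and an exact saddle-point formulation, using ideas of Topkis (Ref.8), Lovász (Ref.9) and Bach (Ref.10). Section 5 presents the global algorithm. The examples of Section 6 show that the problems covered are nonconvex, and mark the limits of the theorem.

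## 2 Problem Setting

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded connected open set with smooth boundary $\Gamma$, and let $\delta(x)=\operatorname{dist}(x,\Gamma)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. The data are $\nu>0$, $z_d\in L^2(\Omega)$, and $f,a,b\in L^\infty(\Omega)$ with $a\le b$. We fix $M>0$ such that $|f+a|\le M$ and $|f+b|\le M$.

For $v\in L^2(\Omega)$, let $y=S(v)\in H^2(\Omega)\cap H^1_0(\Omega)$ solve
$$-\Delta y=f+v+\xi,\qquad y\ge0,\qquad \xi\ge0,\qquad (y,\xi)=0. \tag{2.1}$$
We consider
$$\min_{v\in U_{ad}}\ j(v)=\Phi(v)+\frac\nu2\|v\|^2,\qquad \Phi(v)=\frac12\|S(v)-z_d\|^2, \tag{$\mathcal P$}$$
where $U_{ad}=\{v\mid a\le v\le b\}$.

We recall some standard facts (see Ref.5, Section 2). The map $S$ is nondecreasing, and Lipschitz continuous from $L^2(\Omega)$ to $H^1_0(\Omega)\cap C(\bar\Omega)$. With $\omega(v)=\{S(v)>0\}$, one has $-\Delta S(v)=(f+v)1_{\omega(v)}$. Problem $(\mathcal P)$ has a solution.

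The **adjoint state** $q(v)\in H^1_0(\omega(v))$, extended by zero, is defined by
$$-\Delta q(v)=z_d-S(v)\quad\text{in }\omega(v).$$
It represents the derivative of $\Phi$ from below (compare Rauls and Ulbrich, Ref.11).

**Lemma 2.1** *If $v,h\in L^2(\Omega)$ and $h\ge0$, then*
$$\lim_{t\downarrow0}\frac{\Phi(v-th)-\Phi(v)}t=(q(v),h).$$
*Along any monotone Lipschitz path $s\mapsto v_s$ in $L^2(\Omega)$,*
$$\frac{d}{ds}\Phi(v_s)=-(q(v_s),\dot v_s)\quad\text{for a.e. }s. \tag{2.2}$$

*Proof.* The quotients $\phi_t=(S(v)-S(v-th))/t$ satisfy $0\le t\phi_t\le S(v)$, so they belong to $H^1_0(\omega(v))$, where they are bounded. On each compact subset of $\omega(v)$ they solve $-\Delta\phi_t=h$ for small $t$. Hence they converge weakly to the solution of this Dirichlet problem in $\omega(v)$, which gives the limit. Since $\Phi$ is locally Lipschitz, (2.2) follows wherever both $v_s$ and $\Phi(v_s)$ are differentiable. □

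Let $y_b=S(b)$ be the largest state, and let $d_b(x)=\operatorname{dist}(x,\mathbb R^n\setminus\omega(b))$. We use either of two hypotheses.

- $(\mathcal H_1)$ For some $r>0$, we have $a=b$ a.e. in $\{\delta<r\}$, and $y_b(x_0)=0$ at some point with $\delta(x_0)\ge r$. Moreover $z_d\ge C_1M$.
- $(\mathcal H_2)$ We have $\partial y_b/\partial n=0$ on $\Gamma$, and $z_d\ge C_2M\,d_b^2$.

The boundary condition in $(\mathcal H_2)$ holds, for instance, if $y_b$ vanishes near $\Gamma$.

**Theorem 2.1** *There are constants $C_1=C_1(\Omega,r)$ and $C_2=C_2(n)$ such that, under $(\mathcal H_1)$ or $(\mathcal H_2)$,*
$$a\le v\le v'\le b\quad\Longrightarrow\quad 0\le q(v)\le q(v')\quad\text{a.e. in }\{a<b\}. \tag{2.3}$$

Raising the control lowers the source $z_d-S(v)$ of the adjoint equation and enlarges its domain. The theorem says that the second effect prevails pointwise.

We shall use a consequence of the Harnack inequality and the interior gradient estimate. If $y\ge0$ and $|\Delta y|\le4M$ in $B(x,R)$, then
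$$\sup_{B(x,R/2)}y+R|\nabla y(x)|\le C(n)\,\big(y(x)+MR^2\big). \tag{2.4}$$
Under $(\mathcal H_2)$ this applies to the zero extension of $y_b$ and gives $y_b\le C(n)Md_b^2$. In all cases $y_b\le C(\Omega)M$. So each hypothesis asks that the target exceed a fixed multiple of the natural bound on the states. We take $C_1$ and $C_2$ large enough that $z_d\ge2y_b$. Then $q\ge0$, and $\Phi$ is nonincreasing on $U_{ad}$.

## 3 Monotonicity of the Adjoint State

Let $D\subset\mathbb R^n$ be a bounded smooth domain, and let $m\in C^{1,1/2}(\bar D)$ be positive. We set
$$L=-\Delta+m,\qquad W=m^2+\frac{|\nabla m|^2}{m},$$
and we denote by $G$ the inverse of $L$ with zero Dirichlet data on $\partial D$. Supersolutions are taken in $H^2$.

For a ball $B\subset D$ of radius $d$, let $\theta B$ be the concentric ball of radius $\theta d$, and put
$$\mu(B)=d^{4-n}\int_Bm^2 .$$
The radius at which $\mu$ reaches a fixed value is a variant of Shen's critical radius (Ref.12). The constants $c,C>0$ below never depend on $m$.

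### 3.1 A Local Inequality

In this subsection the constants depend only on $n$.

**Lemma 3.1** *There is $\mu_0>0$ with the following property. Let $B=B(x_1,d)$ satisfy $\mu(B)\le\mu_0$, and let $u\ge0$ and $Lu\ge0$ in $B$.*

*(i) We have $d^{-n/2}\|u\|_{L^2(\frac34B)}\le C\inf_{\frac34B}u$. If $Lu=0$ in $B$, then also $\sup_{\frac34B}u\le C\inf_{\frac34B}u$.*

*(ii) If $Lu\ge1$ in $\frac14B$, then $u(x)\ge c\,d\,(d-|x-x_1|)$ in $B$.*

*Proof.* By scaling we may take $B$ to be the unit ball. Let $G_0$ be the Green operator of $-\Delta$ in $B$.

(i) Let $L\psi=0$ in $B$ and $\psi=1$ on $\partial B$. Then $0\le1-\psi=G_0(m\psi)\le C\mu_0^{1/2}\le1/2$ if $\mu_0$ is small. We have $-\operatorname{div}(\psi^2\nabla(u/\psi))=\psi Lu$. The claims are therefore the weak Harnack and Harnack inequalities for a uniformly elliptic operator (Ref.13, Theorems 8.18 and 8.20). The exponent $2$ is admissible because $n\le3$.

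(ii) Let $e(x)=1-|x|$ and $\phi_0=G_01_{B/4}$, so that $ce\le\phi_0\le Ce$. By comparison, $u\ge\phi_0-G_0(m\phi_0)$. The Green function of the ball satisfies $G_0(x,x')\le Ce(x)e(x')|x-x'|^{-n}$. Separating the cases $e(x')\le2e(x)$ and $e(x')>2e(x)$, we obtain
$$G_0(x,x')\,e(x')\le e(x)\big[2G_0(x,x')+C|x-x'|^{2-n}\big].$$
The bracket is bounded in $L^2(dx')$, uniformly in $x$. Thus $G_0(m\phi_0)\le C\mu_0^{1/2}e$, which is at most $\phi_0/2$ for small $\mu_0$. □

We call a ball $B$ **critical** if $\mu(B)=\mu_0$.

**Lemma 3.2** *Let $B$ be a critical ball of radius $d$ with $2B\subset D$. Let $u,w\ge0$ satisfy $Lu\ge0$ and $Lw\ge0$ in $2B$. Then*
$$\|u\|_{L^2(B/2)}\|w\|_{L^2(B/2)}\le C\,d^2\int_{2B}W\,u\,w\;G1_{B/2}. \tag{3.1}$$

*Proof.* We again scale $B$ to the unit ball. Fix a smooth $\chi$ with $1_{B/4}\le\chi\le1_{B/2}$ and $|\nabla\chi|^2\le C\chi$. Let $\phi$ and $V$ vanish on $\partial(2B)$ and solve
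$$L\phi=\chi,\qquad LV=W\phi^2\qquad\text{in }2B.$$
Then $\phi\in C^3$, $0<\phi\le C$, and $\phi\le G1_{B/2}$. Lemma 3.1(i) and the maximum principle give $u\ge c\|u\|_{L^2(B/2)}\,\phi$ in $2B$, and likewise for $w$. So it suffices to prove
$$I:=\int_{2B}W\phi^3\ge c .$$

(i) *A gradient bound.* We use Bernstein's method. Differentiating the equation gives
$$
\begin{aligned}
L|\nabla\phi|^2&=-2|D^2\phi|^2-m|\nabla\phi|^2-2\phi\,\nabla m\cdot\nabla\phi+2\nabla\chi\cdot\nabla\phi\\
&\le-2|D^2\phi|^2+W\phi^2+|\nabla\phi|^2+C\chi .
\end{aligned}
$$
Take $\vartheta\in C_c^\infty(2B)$ with $1_B\le\vartheta\le1$. The Hessian term absorbs the cross term produced by the cut-off, so
$$L(\vartheta^2|\nabla\phi|^2)\le W\phi^2+C|\nabla\phi|^2+C\chi .$$
We also have $L(\phi^2)=2\chi\phi-m\phi^2-2|\nabla\phi|^2$. Hence, for a large constant $C'$,
$$L(\vartheta^2|\nabla\phi|^2+C'\phi^2)\le W\phi^2+C\chi .$$
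The maximum principle yields
$$|\nabla\phi|^2\le V+C\phi\qquad\text{in }B. \tag{3.2}$$

(ii) *Averages along a segment.* Let $\bar x$ minimize $\phi$ on $\bar B$. Since $B$ is critical,
$$\mu_0\,\phi(\bar x)^3\le\int_Bm^2\phi^3\le I. \tag{3.3}$$
For $0<s\le1$, let $B^s=B((1-s)\bar x,s/2)$. Write $\mathrm{av}_s$ for the mean over $B^s$, and let $\iota_s=\inf_{B^s}\phi$. As $2B^s\subset B$, we have $\mu(2B^s)\le\mu_0$. Lemma 3.1(i) on $2B^s$ and Lemma 3.1(ii) on $B$ give
$$\mathrm{av}_s\,\phi\le C\iota_s,\qquad \iota_s\ge cs. \tag{3.4}$$
Let $L\gamma=1_{B^s}$ in $2B$, with zero boundary data. Comparison with the Laplacian gives $\gamma\le Cs^{n-1}$ for $n=1,2,3$. By the maximum principle, $\gamma\le Cs^{n-1}\phi/\iota_s$. Therefore
$$\mathrm{av}_sV=\frac1{|B^s|}\int_{2B}\gamma\,W\phi^2\le\frac{CI}{s\,\iota_s}. \tag{3.5}$$

(iii) *A differential inequality.* Put $\Psi(s)=\mathrm{av}_s(\phi^{3/2})$ and $\Psi(0)=\phi(\bar x)^{3/2}$. By (3.2), (3.4) and (3.5),
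$$|\Psi'(s)|\le C\,(\mathrm{av}_s\phi)^{1/2}\,(\mathrm{av}_s|\nabla\phi|^2)^{1/2}\le C\sqrt{I/s}+C\,\Psi(s)^{2/3}.$$
Let $\Psi^*(s)=\max_{[0,s]}\Psi$. Integrating and using (3.3), we find $\Psi^*\le C\sqrt I+Cs(\Psi^*)^{2/3}$. Young's inequality and (3.4) now give
$$c\,s^{3/2}\le\Psi^*(s)\le C\sqrt I+Cs^3 .$$
A fixed small value of $s$ yields $I\ge c$. □

### 3.2 Estimate up to the Boundary

The next result is needed only under $(\mathcal H_1)$. Its constants depend on $\Omega$ and $r$.

**Proposition 3.1** *Let $D=\Omega$ and $r>0$. There are $r_0\in(0,r/8]$ and $C$ with the following property. Suppose that $\mu(B(x_0,r_0))\ge\mu_0$ for some $x_0$ with $\delta(x_0)\ge r$. Let $h,k\ge0$ be bounded and vanish in $\{\delta<r\}$, and let $u=Gh$, $w=Gk$. Then*
$$\int_\Omega uw\le C\int_\Omega\delta\,W\,uw\;G1 .$$

*Proof.* We may assume $u>0$ in $\Omega$. Choose $r_0$ so small that $\delta$ is smooth in $\{\delta\le8r_0\}$, that $6r_0|\Delta\delta|\le1$ there, and that $\Omega_0=\{\delta\ge3r_0\}$ is connected. Define the measure
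$$\mathcal I(A)=\int_\Omega\delta\,W\,uw\;G1_A .$$

(i) *Two kinds of points.* Let $\sigma=\min(\delta/3,r_0)$. We call $x$ *light* if $\mu(B(x,\sigma(x)))<\mu_0$, and then set $d(x)=\sigma(x)$. Otherwise $x$ is *heavy*, and $d(x)\le\sigma(x)$ denotes the radius of the critical ball centered at $x$. The light points form an open set, and $d=\sigma$ on its closure in $\Omega$.

Put $B_x=B(x,d(x)/2)$ and $[u]_x=\|u\|_{L^2(B_x)}$. Since $\delta\ge d(x)$ on $B(x,2d(x))$, Lemma 3.2 gives
$$[u]_x[w]_x\le C\,d(x)\,\mathcal I(B_x)\qquad\text{for heavy }x. \tag{3.6}$$
If $x$ and $x'$ lie in the closure of the light set and $|x-x'|\le\sigma(x)/4$, then Lemma 3.1(i) gives
$$[u]_x\le C(n)[u]_{x'},\qquad [w]_x\le C(n)[w]_{x'}. \tag{3.7}$$
By a *cover* of a set $A$ we mean a subfamily of $\{B_x\mid x\in A\}$ which covers $A$ with overlap at most $C(n)$. Covers exist by Besicovitch's theorem.

(ii) *The interior.* Every cover of a subset of $\Omega_0$ satisfies
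$$\sum[u]_x[w]_x/d(x)\le C\,\mathcal I(\Omega). \tag{3.8}$$
For the heavy centers this follows from (3.6). The balls with light centers have radius $r_0/2$, so their number is bounded. Join each light center to the heavy point $x_0$ by a path of bounded length in $\Omega_0$. Apply (3.7) along the path up to its first heavy point, and then (3.6). This proves (3.8), and in particular $\int_{\Omega_0}uw\le C\mathcal I(\Omega)$.

(iii) *Points of the boundary layer near a heavy point.* Split $\Sigma=\Omega\setminus\Omega_0$ into the sets
$$\Sigma_i=\{2^{-i}\le\delta/(3r_0)<2^{1-i}\},\qquad i\ge1.$$
Let $\beta\in(0,1)$, to be fixed below. For $x\in\Sigma$, let $x^*$ be the point on the inward normal through $x$ with $\delta(x^*)=\delta(x)^{1-\beta}(3r_0)^\beta$. Let $\Sigma'$ be the set of $x\in\Sigma$ for which the whole segment $[x,x^*]$ is light.

Take a cover of $\Sigma\setminus\Sigma'$. By (3.6), its heavy centers contribute at most $C\mathcal I(\Omega)$ to $\sum[u]_x[w]_x$. For a light center $x\in\Sigma_i$, let $x'$ be the first heavy point of $[x,x^*]$. It is reached in at most $1+C\beta i$ steps of (3.7). Thus
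$$[u]_x[w]_x\le C\,2^{C_0\beta i}\,2^{-(1-\beta)i}\,\mathcal I(B_{x'}),\qquad C_0=C_0(n).$$
These balls $B_x$ have radius comparable to $2^{-i}$, and $B_{x'}\subset B(x,C2^{-(1-\beta)i})$. So, for fixed $i$, a point belongs to at most $C2^{n\beta i}$ of the balls $B_{x'}$. We fix $\beta<1/(C_0+n+1)$ and sum over $i$ to get
$$\int_{\Sigma\setminus\Sigma'}uw\le C\,\mathcal I(\Omega).$$

(iv) *The rest of the layer.* We decompose $\Sigma'$ according to the level sets of $u$, as in the lifetime estimate of Cranston and McConnell (Ref.14). Recall that $Lu=Lw=0$ in $\{\delta<8r_0\}$.

For $x\in\Sigma'\cap\Sigma_i$, Harnack's inequality gives $|\log u(x)-\log u(x^*)|\le Ci$. The corresponding points $x^*$ are light, and $\delta(x^*)$ is comparable to $2^{-(1-\beta)i}$. By a volume count, a cover of these points has at most $C2^{(n-1)(1-\beta)i}\le C4^{(1-\beta)i}$ balls. On each of them $\log u$ has bounded oscillation. Consequently $\Sigma'\cap\Sigma_i$ splits into at most $Ci\,4^{(1-\beta)i}$ measurable sets $A$ with $\sup_Au\le2\inf_Au$.

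For $t\le3r_0$, the barrier $t^2-((t-\delta)^+)^2$ shows that $G1_{\{\delta<t\}}\le t^2$. Hence $G(u1_A)\le C4^{-i}u$ on $\bar A$, and then in all of $\Omega$ by the maximum principle. Summing, we obtain
$$U:=G(u1_{\Sigma'})\le C\sum_{i\ge1}i\,4^{-\beta i}\,u\le Cu .$$

Let $\vartheta$ be smooth, equal to $1$ on $\Sigma$ and to $0$ on $\{\delta\ge4r_0\}$. Then
$$\int_{\Sigma'}uw=\int_\Omega\vartheta w\,LU=\int_\Omega U\,L(\vartheta w)\le C\int_{\{3r_0\le\delta\le4r_0\}}u\,(w+|\nabla w|).$$
For $x$ in this last set, $w$ is subharmonic in $2B_x$. Caccioppoli's inequality and Lemma 3.1(i) give $\|\nabla w\|_{L^2(B_x)}\le C[w]_x/d(x)$. By (3.8), the right-hand side is at most $C\mathcal I(\Omega)$. □

### 3.3 Proof of Theorem 2.1

Under $(\mathcal H_1)$ let $D=\Omega$. Under $(\mathcal H_2)$ let $D$ be a large ball containing $\bar\Omega$, and extend all data by zero. Write $g_b=f+b$.

In the second case the zero extension of $y_b$ solves the obstacle problem in $D$ with load $g_b$. By comparison, for every load $g\le g_b$ the solution in $D$ is the zero extension of the solution in $\Omega$.

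(i) *Relaxation.* For $\epsilon>0$ and $-3M\le g\le M$, let $Y(g)\ge0$ solve
$$-\Delta y=g+\xi(y)\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,\qquad \xi(y)=\frac{3M\epsilon}{y+\epsilon}.$$
To construct it, extend $\xi$ from $[-\epsilon/2,\infty)$ to a smooth, bounded, nonincreasing function, and note that $0$ is a subsolution.

We have $|\Delta y|\le4M$ and $0\le y\,\xi(y)\le3M\epsilon$, which is a pointwise form of the relaxation of Ref.3. By compactness in $W^{2,p}$, $Y(g)$ converges uniformly to the solution of the obstacle problem as $\epsilon\to0$. In particular $\tau_\epsilon=\|Y(g_b)-y_b\|_\infty\to0$.

By the implicit function theorem, $Y$ is smooth. With $m=-\xi'(y)$,
$$Y'h=Gh,\qquad Y''(h,k)=G\big(\xi''(y)\,Gh\,Gk\big).$$
So $Y$ is nondecreasing and pointwise convex.

From now on fix $\eta\in(0,M]$. Let $-2M\le g\le g_b$, and let $m$, $W$ and $G$ be associated with $y=Y(g-\eta)$.

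(ii) *Bound on $W$.* A direct computation gives
$$W=\xi''(y)\Big[\frac{\xi(y)}2+\frac{2|\nabla y|^2}{y+\epsilon}\Big].$$
Let $\delta_D=\operatorname{dist}(\cdot,\partial D)$. Using (2.4) with $R=\min(\delta_D,\sqrt{y/M})$, and $\nabla y=0$ at interior zeros of $y$, we get
$$W\le C(n)\,\xi''(y)\,\big(M+y/\delta_D^2\big). \tag{3.9}$$

(iii) *Size of the critical balls.* By convexity,
$$\eta\,G1\le Y(g)-Y(g-\eta)\le Y(g_b).$$
Hence $G1\le\tau_\epsilon/\eta$ wherever $y_b=0$. Applying Lemma 3.1(ii) to $G1$, we find
$$B(x,d)\subset D,\quad \mu(B(x,d))\le\mu_0\quad\Longrightarrow\quad d\le d_b(x)+e_\epsilon, \tag{3.10}$$
where $e_\epsilon=C\sqrt{\tau_\epsilon/\eta}$ tends to $0$ and does not depend on $g$.

(iv) *Sign of the second derivative.* Define
$$\Phi_{\epsilon,\eta}(g)=\frac12\int_\Omega y^2-\int_D(z_d+\eta)\,y .$$
Let $h,k\ge0$ be bounded and vanish outside $\{a<b\}$. With $u=Gh$ and $w=Gk$,
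$$\Phi_{\epsilon,\eta}''(g)(h,k)=\int_\Omega uw-\int_D\xi''(y)\,uw\;Gp,\qquad p=z_d+\eta-1_\Omega\,y. \tag{3.11}$$
We claim that this is nonpositive for small $\epsilon$, uniformly in $g,h,k$.

Assume $(\mathcal H_1)$. Then $y\le C(\Omega)M\delta$, so (3.9) gives $\delta W\le CM\xi''(y)$. As soon as $e_\epsilon<r_0$, (3.10) shows that $\mu(B(x_0,r_0))>\mu_0$. Proposition 3.1 yields
$$\int_\Omega uw\le C(\Omega,r)\,M\int_\Omega\xi''(y)\,uw\;G1 .$$
Since $p\ge(C_1-C(\Omega))M$, the claim holds if $C_1$ is large enough.

Assume $(\mathcal H_2)$. By (3.10), every $x\in\Omega$ is the center of a critical ball of radius at most $d_b(x)+e_\epsilon$. Choose such balls $B_i$, of radii $d_i$, so that the balls $\frac12B_i$ cover $\Omega$ with bounded overlap. Since $d_b$ is $1$-Lipschitz, $d_i\le2(d_b+e_\epsilon)$ on $\frac12B_i$.

We have $y\le\|y_b\|_\infty+\tau_\epsilon$. So, if $D$ is large and $\epsilon$ is small, the balls $2B_i$ lie in $D$, and (3.9) gives $W\le C(n)M\xi''(y)$ on them. Summing (3.1), we get
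$$\int_\Omega uw\le C(n)\,M\int_D\xi''(y)\,uw\;G(d_b^2+e_\epsilon^2).$$
Since $p\ge(C_2-C(n))Md_b^2+\eta-\tau_\epsilon$, the claim holds if $C_2$ is large enough and $\epsilon$ is small.

(v) *Passage to the limit.* Let $v\le v'$ in $U_{ad}$, let $k=v'-v$, and let $h$ be as above. Take $t>0$ with $th\le M$. Integrate (3.11) over the rectangle with corner $f+v-th$ and sides $th$ and $k$. Letting $\epsilon\to0$ and then $\eta\to0$ gives
$$\Phi(v-th)-\Phi(v)\le\Phi(v'-th)-\Phi(v').$$
By Lemma 2.1, $(q(v),h)\le(q(v'),h)$. This proves (2.3). □

## 4 Saddle-Point Formulation

Throughout Sections 4 and 5 we assume $(\mathcal H_1)$ or $(\mathcal H_2)$.

Let $a_0=\min(b,a^+)$. Replacing $v\in U_{ad}$ by $v\vee a_0$ does not increase $\Phi$, and it strictly decreases $\|v\|$ unless $v\ge a_0$. We therefore replace $a$ by $a_0$, which changes neither the solutions nor the validity of the hypotheses. Thus **$a\ge0$ on $\{a<b\}$** from now on.

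**Theorem 4.1** *Assume $(\mathcal H_1)$ or $(\mathcal H_2)$. The optimal controls form a lattice with a least and a greatest element. If $v$ is optimal for $\nu$ and $v'$ is optimal for $\nu'>\nu$, then $v'\le v$. The optimal control is unique for all but countably many $\nu>0$.*

*Proof.* Apply (2.2) and (2.3) on the two segments with increment $(v-v')^+$ that start at $v\wedge v'$ and at $v'$. This gives submodularity:
$$\Phi(v\vee v')+\Phi(v\wedge v')\le\Phi(v)+\Phi(v').$$
We now argue as in Ref.8. For $\nu\le\nu'$,
$$j_\nu(v\vee v')+j_{\nu'}(v\wedge v')\le j_\nu(v)+j_{\nu'}(v')-\frac{\nu'-\nu}2\big(\|v'\|^2-\|v\wedge v'\|^2\big).$$
For $\nu=\nu'$ this is the lattice property. The solution set is closed and order bounded, so monotone sequences that minimize or maximize $\int v$ converge to its extreme elements $\underline v_\nu$ and $\overline v_\nu$.

For $\nu<\nu'$ we get $\|v'\|\le\|v\wedge v'\|$. This forces $v'\le v$, because the controls are nonnegative on $\{a<b\}$. The open intervals $(\int\underline v_\nu,\int\overline v_\nu)$ are thus pairwise disjoint, and at most countably many are nonempty. □

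We now introduce a Lagrangian whose multiplier depends on both the point and the level of the control. Let
$$E=\{(x,t)\mid a(x)<t<b(x)\},\qquad \rho^v(x,t)=1_{\{t<v(x)\}},$$
and let $\langle\cdot,\cdot\rangle$ and $|\cdot|_E$ be the scalar product and norm of $L^2(E)$. Fix $Q>0$ with $q(b)\le Q$, and set
$$\Theta=Q\,\|b-a\|_{L^1(\Omega)} .$$
Neither constant depends on $\nu$. Define
$$\mathcal L(v,\lambda)=\Phi(a)+\int_\Omega\Big[\frac\nu2v(x)^2-\int_{a(x)}^{v(x)}\lambda(x,t)\,dt\Big]dx=j(a)+\langle\nu t-\lambda,\rho^v\rangle,$$
$$\mathcal Q=\{\lambda\in L^2(E)\mid 0\le\lambda\le Q,\ \ \mathcal L(v,\lambda)\le j(v)\ \text{ for all }v\in U_{ad}\}.$$
The set $\mathcal Q$ is convex and weakly compact. Minimizing $\mathcal L(\cdot,\lambda)$ requires only a one-dimensional minimization at each $x$.

To produce multipliers we smooth the Lovász extension of $\Phi$ (Refs.9-10) by averaging its thresholds over a window. Similar averages occur in randomized smoothing (Ref.15) and in spatial coupling (Ref.16).

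Let $N\ge1$ be an integer, and let $P$ be the projection of $\mathbb R$ onto $[0,1]$. For $\rho\in L^\infty(E)$ and $s\in\mathbb R$, put
$$\pi_s=P\big(N(\rho-s)\big),\qquad v_s^\rho(x)=a(x)+\int_{a(x)}^{b(x)}\pi_s(x,t)\,dt .$$
The path $s\mapsto v_s^\rho$ is Lipschitz and decreases from $b$ to $a$. We set
$$\Lambda\rho\,(x,t)=N\int_{\rho(x,t)-1/N}^{\rho(x,t)}q(v_s^\rho)(x)\,ds, \tag{4.1}$$
$$F(\rho)=\langle\nu t,\rho\rangle+\int_{-\infty}^0\big[\Phi(v_s^\rho)-\Phi(b)\big]ds+\int_0^\infty\big[\Phi(v_s^\rho)-\Phi(a)\big]ds .$$

**Lemma 4.1**

*(i) $F$ is convex on $L^\infty(E)$. Its gradient is $F'(\rho)=\nu t-\Lambda\rho$, which is $2QN$-Lipschitz for $|\cdot|_E$.*

*(ii) We have $\Lambda\rho\in\mathcal Q$ and $F(\rho)\le\langle F'(\rho),\rho\rangle+\Theta/N$.*

*(iii) If $0\le\rho\le1$, then $\displaystyle\min_{1\le i\le N}j(v^\rho_{i/N})\le j(a)+F(\rho)+\Theta/N$.*

*Proof.* (i) By (2.2),
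$$\frac d{ds}\Phi(v^\rho_s)=N\int_Eq(v^\rho_s)\,1_{\{\rho-1/N<s<\rho\}}. \tag{4.2}$$
Hence $\langle\Lambda\rho,1\rangle=\Phi(a)-\Phi(b)$ for every $\rho$. We also have $0\le\Lambda\rho\le Q$, so this number is at most $\Theta$. For constants $c$, we have $\Lambda(\rho+c)=\Lambda\rho$.

For bounded $\phi\ge0$, apply (2.2) to $\theta\mapsto v_s^{\rho+\theta\phi}$ and integrate in $s$. This gives
$$F(\rho+\phi)-F(\rho)=\int_0^1\langle\nu t-\Lambda(\rho+\theta\phi),\phi\rangle\,d\theta .$$
By the preceding identities, the formula extends to every bounded $\phi$ on adding a constant.

Consider $T\rho=\rho+\Lambda\rho/(QN)$. The expression
$$\ell+\frac1Q\int_{\ell-1/N}^{\ell}q(v_s^\rho)(x)\,ds$$
is nondecreasing in $\ell$ because $0\le q\le Q$, and nondecreasing in $\rho$ by Theorem 2.1. So $T$ preserves order. It also preserves integrals and commutes with the addition of constants.

Following Crandall and Tartar (Ref.17) and Brezis and Strauss (Ref.18), we deduce that for every constant $c$,
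$$\int_E(T\rho-T\rho'-c)^+\le\int_E\big[T(\rho\vee(\rho'+c))-T(\rho'+c)\big]=\int_E(\rho-\rho'-c)^+ .$$
Integrating over $c>0$ and exchanging $\rho$ and $\rho'$ gives $|T\rho-T\rho'|_E\le|\rho-\rho'|_E$. Therefore $-\Lambda=QN(\mathrm{Id}-T)$ is a monotone operator and is $2QN$-Lipschitz. This proves (i).

(ii) For $v\in U_{ad}$ and $R\ge1$,
$$\langle\Lambda(R\rho^v),\rho^v\rangle=\int_0^1\big(q(a+\theta(v-a)),v-a\big)\,d\theta=\Phi(a)-\Phi(v).$$
Divide the inequality $\langle\Lambda(R\rho^v)-\Lambda\rho,\,R\rho^v-\rho\rangle\le0$ by $R$, and let $R\to\infty$. We obtain $\Phi(a)-\Phi(v)\le\langle\Lambda\rho,\rho^v\rangle$, which means that $\Lambda\rho\in\mathcal Q$.

Next, integration by parts and (4.2) give
$$F(\rho)-\langle\nu t,\rho\rangle=-\int_{\mathbb R}s\,\frac d{ds}\Phi(v_s^\rho)\,ds\le\langle\Lambda\rho,\,1/N-\rho\rangle ,$$
which is the second assertion.

(iii) The function $s\mapsto\Phi(v_s^\rho)$ increases from $\Phi(b)$ to $\Phi(a)$, and it equals $\Phi(a)$ for $s\ge1$. Hence
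$$\frac1N\sum_{i=1}^N\Phi(v^\rho_{i/N})\le\int_0^1\Phi(v_s^\rho)\,ds+\frac\Theta N\le\Phi(a)+F(\rho)-\langle\nu t,\rho\rangle+\frac\Theta N .$$
Since $0\le\pi_s\le1$, rearrangement in $t$ gives $\frac\nu2\|v_s^\rho\|^2\le\frac\nu2\|a\|^2+\langle\nu t,\pi_s\rangle$. Finally, $\frac1N\sum_{i=1}^N\pi_{i/N}\le\rho$, and $t>0$ on $E$. Adding the two estimates bounds the mean of the values $j(v^\rho_{i/N})$ as required. □

**Theorem 4.2** *Assume $(\mathcal H_1)$ or $(\mathcal H_2)$, and let $\nu>0$. There is $\bar\lambda\in\mathcal Q$ with the following property. A control $\bar v\in U_{ad}$ is a global solution of $(\mathcal P)$ if and only if*
$$\mathcal L(\bar v,\lambda)\le\mathcal L(\bar v,\bar\lambda)\le\mathcal L(v,\bar\lambda)\qquad\text{for all }(v,\lambda)\in U_{ad}\times\mathcal Q. \tag{4.3}$$
*The saddle value is $\min j$.*

*Proof.* Let $\rho_N$ minimize $F$ over $\{0\le\rho\le1\}$, and let $\lambda_N=\Lambda\rho_N$. The optimality condition for $\rho_N$ and Lemma 4.1 give, for every $v\in U_{ad}$,
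$$\mathcal L(v,\lambda_N)\ge j(a)+\langle F'(\rho_N),\rho_N\rangle\ge j(a)+F(\rho_N)-\frac\Theta N\ge\min j-\frac{2\Theta}N .$$
So a weak cluster point $\bar\lambda\in\mathcal Q$ of $(\lambda_N)$ satisfies $\mathcal L(\cdot,\bar\lambda)\ge\min j$. If $\bar v$ is optimal, then $\mathcal L(\bar v,\lambda)\le j(\bar v)=\min j$ for all $\lambda\in\mathcal Q$, and (4.3) follows.

Conversely, assume (4.3). The proof of Lemma 4.1(ii) shows that $\mathcal L(\bar v,\Lambda\rho^{\bar v})=j(\bar v)$. Hence $j(\bar v)\le\mathcal L(v,\bar\lambda)\le j(v)$ for every $v\in U_{ad}$. □

## 5 Lagrangian Algorithm

Since $F$ has a Lipschitz gradient, we can apply Nesterov's accelerated method (Ref.19). As in d'Aspremont (Ref.20), errors in the gradient do not accumulate.

Let $\tilde\Lambda$ be defined by (4.1), with $s$ in the integrand rounded down to a multiple of $N^{-2}$. If $0\le\rho\le1$, computing $\tilde\Lambda\rho$ takes $N^2+N$ independent state and adjoint solves. By Theorem 2.1,
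$$0\le\tilde\Lambda\rho-\Lambda\rho\le N\int_{\mathbb R}\big[q(v^\rho_{s-N^{-2}})-q(v_s^\rho)\big]ds\le\frac QN\qquad\text{on }E. \tag{5.1}$$
Since $\Lambda\rho\le\tilde\Lambda\rho\le Q$, we also have $\tilde\Lambda\rho\in\mathcal Q$.

**Algorithm A**

- Step 1. Initialization: choose $N\ge1$, and set $\bar\rho_0=\zeta_0=1/2$ on $E$.
- Step 2. For $k=1,\dots,N$, with $\theta_k=2/(k+1)$, compute
$$
\begin{aligned}
\rho_k&=(1-\theta_k)\bar\rho_{k-1}+\theta_k\zeta_{k-1},\qquad \lambda_k=\tilde\Lambda\rho_k,\\
\zeta_k&=P\Big(\frac12+\frac1{4QN}\sum_{i=1}^k i\,(\lambda_i-\nu t)\Big),\\
\bar\rho_k&=(1-\theta_k)\bar\rho_{k-1}+\theta_k\zeta_k .
\end{aligned}
$$
- Step 3. Return the control $\hat v$ of least cost among $v^{\bar\rho_N}_{i/N}$, $1\le i\le N$, and the multiplier $\hat\lambda=\frac2{N(N+1)}\sum_{k=1}^Nk\lambda_k$.

**Theorem 5.1** *Assume $(\mathcal H_1)$ or $(\mathcal H_2)$, and let $\nu>0$. Algorithm A uses at most $3N^3$ exact solves of (2.1) and at most as many adjoint solves, arranged in $N+1$ parallel rounds. Its output satisfies*
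$$\min_{U_{ad}}\mathcal L(\cdot,\hat\lambda)\ \le\ \min_{U_{ad}}j\ \le\ j(\hat v)\ \le\ \min_{U_{ad}}\mathcal L(\cdot,\hat\lambda)+\frac{4\Theta}N .$$
*Thus $N=\lceil4\Theta/\varepsilon\rceil$ gives a global $\varepsilon$-solution and a lower bound that certifies it, for every $\nu$.*

*Proof.* The count is $N(N^2+N)+N\le3N^3$. The first inequality holds because $\hat\lambda\in\mathcal Q$.

Put $\alpha_k=k/(4QN)$ and $A_k=\sum_{i\le k}\alpha_i=k(k+1)/(8QN)$. Then $\theta_k=\alpha_k/A_k$ and $2QN\alpha_k^2\le A_k$. Also $\bar\rho_k-\rho_k=\theta_k(\zeta_k-\zeta_{k-1})$. Lemma 4.1(i) gives
$$A_kF(\bar\rho_k)\le A_{k-1}F(\bar\rho_{k-1})+\alpha_k\big[F(\rho_k)+\langle F'(\rho_k),\zeta_k-\rho_k\rangle\big]+\tfrac12|\zeta_k-\zeta_{k-1}|_E^2 .$$
By Lemma 4.1(ii) and (5.1), the bracket is at most $\langle\nu t-\lambda_k,\zeta_k\rangle+2\Theta/N$.

The point $\zeta_k$ minimizes
$$\psi_k(\zeta)=\tfrac12|\zeta-\tfrac12|_E^2+\sum_{i\le k}\alpha_i\langle\nu t-\lambda_i,\zeta\rangle$$
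over $\{0\le\zeta\le1\}$. By strong convexity,
$$\psi_k(\zeta_k)\ge\psi_{k-1}(\zeta_{k-1})+\tfrac12|\zeta_k-\zeta_{k-1}|_E^2+\alpha_k\langle\nu t-\lambda_k,\zeta_k\rangle .$$
Induction yields $A_NF(\bar\rho_N)\le\psi_N(\zeta_N)+2A_N\Theta/N$.

For $v\in U_{ad}$ we have $\psi_N(\zeta_N)\le\psi_N(\rho^v)$ and $\frac12|\rho^v-\frac12|_E^2=\Theta/(8Q)\le A_N\Theta/N$. Therefore
$$j(a)+F(\bar\rho_N)\le\mathcal L(v,\hat\lambda)+3\Theta/N .$$
Lemma 4.1(iii) completes the proof. □

## 6 Examples

### 6.1 Many Local Solutions

Take $K$ disjoint balls $B(x_i,3R)\subset\Omega$. Let $f=-1$ and $a=0$, and let $b=2$ on the balls $B(x_i,R)$ and $b=0$ elsewhere. Then $M=1$, and $\omega(b)$ is the union of the balls $B(x_i,2^{1/n}R)$. So $(\mathcal H_2)$ holds with $z_d=4C_2R^2$.

**Proposition 6.1** *For these data there is $\nu_*=c(n)R^4>0$ with the following properties. For $\nu=\nu_*$, problem $(\mathcal P)$ has at least $2^K$ global solutions. For $0<\nu<\nu_*$, it has at least $2^K-1$ local solutions in $L^2(\Omega)$ that are not global.*

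*Proof.* Up to a constant, $j$ is a sum of $K$ identical independent terms, so it is enough to treat one ball.

Integrating $-\Delta y=(v-1)1_{\omega(v)}$ gives $|\omega(v)|=\int_{\omega(v)}v$, and hence $|\omega(v)|\le\|v\|^2$. Also $y\le C\|v\|$. Therefore
$$\Phi(0)-\Phi(v)\le z_d\int y\le C\|v\|^3 ,$$
and $v=0$ is a strict local solution for every $\nu>0$.

Let $\nu_*$ be the supremum of $2(\Phi(0)-\Phi(v))/\|v\|^2$ over $U_{ad}\setminus\{0\}$. It is finite by the cubic bound, and positive because $\Phi(b)<\Phi(0)$. The cubic bound keeps the norms of a maximizing sequence away from zero, and $\Phi$ is weakly continuous. So the supremum is attained at some $v\ne0$.

For $\nu=\nu_*$, both this control and $0$ are optimal. For $\nu<\nu_*$, the control $0$ is not optimal. Scaling gives $\nu_*=c(n)R^4$. □

In particular, the optimal controls cannot in general all be fixed points of one contraction.

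**Remark 6.1** The criteria of Ref.6 and of Ref.5, Theorem 3.3, require an inequality $q\le\kappa y$ with a constant $\kappa$. Under $(\mathcal H_1)$ or $(\mathcal H_2)$ it fails at every admissible control with $y\not\equiv0$. Indeed, some ball in $\omega(v)$ touches $\partial\omega(v)$ at a point where $y$ and $\nabla y$ vanish, while $q$ grows linearly from that point by Hopf's lemma.

### 6.2 Limits of Theorem 2.1

Some contact is needed. If $v\le v'$ are distinct and $\omega(v)=\Omega$, then $q(v')<q(v)$ in $\Omega$, whatever the target.

A margin above the largest state is also needed. If $z_d=y_b$ in the preceding example, then $q(b)=0$, whereas $q(3b/4)>0$ on the control region.

Finally, the restriction on the dimension is sharp.

**Proposition 6.2** *Let $n\ge4$, $\Omega=B(0,2)$, $f=-1$, $a=0$ and $b=3\cdot1_{B(0,1)}$. These data satisfy the conditions on $a$, $b$ and $y_b$ in both $(\mathcal H_1)$ and $(\mathcal H_2)$. Nevertheless, (2.3) fails for every constant target.*

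*Proof.* We have $\omega(b)=B(0,3^{1/n})$, which gives the first assertion.

Let $k\ge0$ be bounded, radial and supported in $B(0,1)$, with integral one. For small $t\ge0$, the control $v_t=2\cdot1_{B(0,1)}+tk$ is admissible. Radial integration shows that $\omega(v_t)=B(0,R_t)$, where $|B(0,R_t)|=2|B(0,1)|+t$. It also shows that $\partial_tS(v_t)=G_{R_t}k$, where $G_R$ is the Green operator of $-\Delta$ in $B(0,R)$.

Since $G_R(0,x)=c_n(|x|^{2-n}-R^{2-n})$, we obtain
$$\frac d{dt}\,q(v_t)(0)\Big|_{t=0^+}=c_n'\int_{B(0,R_0)}\big(z_d-S(v_0)\big)-\int_{B(0,R_0)}G_{R_0}(0,x)\,(G_{R_0}k)(x)\,dx .$$
The first term does not depend on $k$. As $k$ concentrates at the origin, the last integral tends to $+\infty$ by Fatou's lemma, because $G_{R_0}(0,\cdot)\notin L^2$ for $n\ge4$. So $q(v_t)<q(v_0)$ near the origin for suitable $k$ and $t$. □

## 7 Conclusions

For $n\le3$, under $(\mathcal H_1)$ or $(\mathcal H_2)$, the tracking functional of the obstacle problem is submodular on the admissible box. This gives an exact saddle-point formulation and a globally convergent Lagrangian method for every control cost, in a class where local methods may stop at non-global solutions.

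The results concern the Laplacian, bounded box constraints and high targets, and we have not computed the constants $C_1$ and $C_2$. Theorem 5.1 counts exact solves in function space; the effect of discretization is not analyzed here.
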